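# Sharp Risk Bounds for Supervised Pattern Discovery with Arbitrary Pattern Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Huggins and Rudin stated uniform risk bounds for individual pattern discovery in terms of the quasi-Rademacher complexity, for pattern sizes that are bounded or have geometric tails. We show that these bounds are false, even for patterns of size two. We then introduce a *bilateral complexity* that controls the uniform deviation from above and from below for every pattern distribution. The remainder is governed by one scalar random variable, and its tail is optimal up to constants for every law of the pattern size. For sizes at most $B$ the remainder grows like $\sqrt B$ instead of $B$, and for geometric tails the factor $\log n$ disappears. Finally, we determine the minimax excess risk for every size law and every pseudo-dimension, up to universal constants.

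## 1 Introduction

In *supervised pattern discovery*, a learner sees observations that have been grouped into patterns and must learn to recognize new groups. Huggins and Rudin [10] formalized the problem, motivated in part by the detection of crime series. In their *individual* version, the patterns are i.i.d. finite sets with arbitrary internal dependence. A scoring function should accept subsets of a pattern, and reject them once an observation from another pattern is added.

Each pattern therefore has two roles. A crime series supplies subsets to be extended, and it also supplies the wrong extensions for every other series. In the second role its influence is proportional to its size, so a few prolific offenders may provide most of the negative examples.

The main result of [10], Theorem 5.1, states that for $n$ patterns of size at most $B$ the uniform deviation is at most twice the quasi-Rademacher complexity plus $O(B\sqrt{\ln(2/\delta)/n})$. Their Theorem 5.2 treats geometric tails, with $B$ replaced by $O(\ln(n/\delta))$. The quasi-Rademacher complexity accounts only for the first role, and we show that both theorems fail for this reason. Any improvement must therefore change the complexity term.

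Our main result, Theorem 4.1, uses a complexity that accounts for both roles. It keeps the leading constant 2, makes no assumption on sizes, and comes with a lower bound for every function class. It also locates the limits of the problem. The remainder has order $n^{-1/2}$ exactly when the size has finite variance. It tends to zero exactly when the truncated mean of the size is slowly varying, which allows some laws with infinite mean. Theorem 5.1 shows that, in the worst case, no rule for choosing a function from the class improves on the resulting rates.

The closest earlier work concerns nonlinear statistics. When all patterns have the same size, the empirical risk is a U-statistic, for which two-sided randomization inequalities [6] and risk bounds [4] are known. Random sizes turn it into a ratio whose denominator need not concentrate. Maurer and Pontil [13] give Gaussian complexity upper bounds for nonlinear statistics under worst-case Lipschitz and interaction conditions. Kuzborskij and Szepesvári [11] prove concentration and PAC-Bayesian inequalities without moment assumptions, in terms of an Efron–Stein variance proxy, and apply them to self-normalized averages. Eshima, Esposito and Paudice [7] prove a one-sided McDiarmid inequality under uniform conditional moment bounds. These three papers do not give a two-sided estimate of the uniform deviation for an arbitrary size law. The scalar variable in our bound is a variant of the randomly weighted averages of Breiman [3].

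Section 2 defines the problem and Section 3 gives the counterexample. Section 4 contains the risk bounds and Section 5 the minimax rates. Longer proofs are in the appendices.

## 2 The Individual Pattern Discovery Problem

We use the model of [10]. Write $\mathscr S(\mathcal X)$ for the finite non-empty subsets of a set $\mathcal X$. The data are $Q=(P_1,\dots,P_n)$, $n\ge2$, drawn i.i.d. from a distribution $\mathcal P$ on $\mathscr S(\mathcal X)$. Each observation belongs to one pattern, so independent patterns are assumed to be almost surely disjoint. Put $X_Q=\bigcup_iP_i$ and
$$N_i=|P_i|,\qquad M=\sum_{i=1}^nN_i,\qquad w_i=N_i/M .$$
The *size law* is the law of $N=|P|$ for $P\sim\mathcal P$.

Let $\mathcal F$ be a class of functions $f:\mathscr S(\mathcal X)\to[0,1]$, taken countable to avoid measurability issues. Let $\ell_\pm(f,U)\in[0,1]$ be the losses on positive and negative examples. All our examples use the *absolute losses* $\ell_+(f,U)=1-f(U)$ and $\ell_-(f,U)=f(U)$. For $i\ne j$ define
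$$a_i(f)=\frac{\sum_{U\in\mathscr S(P_i)}\ell_+(f,U)}{2^{N_i}-1},\qquad
b_{ij}(f)=\frac{\sum_{U\in\mathscr S(P_i)}\sum_{x\in P_j}\ell_-(f,U\cup\{x\})}{(2^{N_i}-1)N_j}.$$
Both lie in $[0,1]$, and we often omit $f$.

Fix $0<\alpha<1$ and put $\beta=1-\alpha$. The loss of [10], with the negative example selector used there, is
$$\mathcal L_\alpha(f;P_i,X_Q)=\alpha a_i+\beta\sum_{j\ne i}\frac{w_j}{1-w_i}\,b_{ij}. \tag{2.1}$$
The empirical risk is $\hat R(f)=n^{-1}\sum_i\mathcal L_\alpha(f;P_i,X_Q)$ and the true risk is $R(f)=\mathbb E\hat R(f)$. We write $\|\cdot\|$ for $\sup_{f\in\mathcal F}|\cdot|$ and study
$$\Delta_n=\|\hat R-R\| .$$

Throughout, the $\varepsilon_i$ are independent uniform signs, independent of the data, and $C$ is a universal constant that may change between occurrences. We use three standard facts about $S_k=\sum_{i\le k}\varepsilon_ic_i$, for real $c_1,\dots,c_n$.

* **Khintchine's inequality** [17]: $\|c\|_2/\sqrt2\le\mathbb E|S_n|\le\|c\|_2$.
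* **Lévy's inequality** [12]: $\Pr[\max_k|S_k|>t]\le2\Pr[|S_n|>t]$.
* **Contraction** [12, Theorem 4.4]: if $|c_i'|\le|c_i|$ and $S'=\sum_i\varepsilon_ic_i'$, then $\mathbb E\Psi(S')\le\mathbb E\Psi(S_n)$ for convex $\Psi$, and $\Pr[|S'|>t]\le2\Pr[|S_n|>t]$.

## 3 A Counterexample to the Quasi-Rademacher Bounds

With $\tilde{\mathcal L}_\alpha(f;\cdot)=\mathcal L_\alpha(f;\cdot)-\mathcal L_\alpha(0;\cdot)$, the quasi-Rademacher complexity is
$$\mathcal Q_n=\mathbb E\Big\|\frac1n\sum_i\varepsilon_i\tilde{\mathcal L}_\alpha(f;P_i,X_Q)\Big\| .$$
Theorem 5.1 of [10] asserts that if $N\le B$, then with probability at least $1-\delta$,
$$\sup_f(\hat R-R)\le2\mathcal Q_n+(1+2\beta B)\sqrt{8\ln(2/\delta)/n}. \tag{3.1}$$
The proof given there treats $R-\hat R$. Neither version holds.

**Theorem 3.1.** *There is a problem with absolute losses and $N=2$ such that, for all $n\ge2$,*
$$\mathcal Q_n\le\frac{\beta}{3\sqrt{n-1}},\qquad\sup_f(\hat R-R)=\sup_f(R-\hat R)=\frac\beta3\quad\text{almost surely.}$$

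*Proof.* Let $P_i=\{(\xi_i,1),(\xi_i,2)\}$ with $\xi_i$ uniform on $[0,1]$. Let $\mathcal G$ consist of the indicators of finite unions of intervals with rational endpoints. For $g\in\mathcal G$, set $f(U)=g(\xi')$ if $U=\{(\xi,1),(\xi,2),(\xi',r)\}$ with $\xi'\ne\xi$, and set $f(U)=0$ otherwise. Then
$$\tilde{\mathcal L}_\alpha(f;P_i,X_Q)=\frac{\beta}{3(n-1)}\sum_{j\ne i}g(\xi_j).$$
Exchanging the order of summation gives
$$\mathcal Q_n\le\frac{\beta}{3n(n-1)}\sum_j\mathbb E\Big|\sum_{i\ne j}\varepsilon_i\Big|\le\frac{\beta}{3\sqrt{n-1}}.$$
On the other hand, $\hat R(f)-R(f)=\frac\beta3\big(n^{-1}\sum_jg(\xi_j)-\int_0^1g\big)$. The expression in parentheses approaches $1$ when $g$ indicates a small neighborhood of the sample, and approaches $-1$ for the complement. ∎

In this example the right side of (3.1) tends to zero, and so does the bound in Theorem 5.2 of [10]. The error in the proof is the symmetrization step: exchanging $P_j$ with an independent copy also changes $X_Q$ in every other summand.

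## 4 Risk Bounds for Arbitrary Pattern Sizes

We attach the sign $\varepsilon_i$ to every loss term that involves $P_i$. Let
$$G_i(f)=\frac1n\Big(\alpha a_i+\beta\sum_{j\ne i}w_jb_{ij}\Big)+\frac{\beta w_i}{n}\sum_{j\ne i}b_{ji},\qquad T(e)=\sum_ie_iG_i. \tag{4.1}$$
Define the *bilateral complexity* by
$$\hat{\mathcal B}_n=\mathbb E\big[\|T(\varepsilon)\|\;\big|\;Q\big],\qquad\mathcal B_n=\mathbb E\hat{\mathcal B}_n .$$
The first term of $G_i$ is within $\beta w_i/n$ of $n^{-1}\mathcal L_\alpha(f;P_i,X_Q)$. The second is the loss that $P_i$ causes in other patterns, and it has no counterpart in $\mathcal Q_n$.

The remainder in our bound depends only on $n$, $\alpha$ and the size law. It is expressed through
$$u_i=\frac1n+\beta w_i,\qquad W_n=\sum_i\varepsilon_iu_i,\qquad\omega_n=\mathbb E|W_n| .$$
We have $0\le G_i\le u_i$ and $\sum_iu_i=1+\beta$. By Khintchine's inequality,
$$\omega_n\ge\frac{1+\beta}{\sqrt{2n}}\ge\frac{2\beta}{n}. \tag{4.2}$$

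McDiarmid's inequality is not useful for unbounded sizes, because one very large pattern can change $\hat R$ by a constant. We use the following substitute. For $D\subseteq[n]=\{1,\dots,n\}$, let $w_D(Q)=\sum_{i\in D}w_i(Q)$. Call a measurable real function $F$ of $n$ patterns *stable* if
$$|F(Q)-F(Q')|\le|D|/n+\beta\max\{w_D(Q),w_D(Q')\} \tag{4.3}$$
whenever $Q$ and $Q'$ agree outside $D$.

**Lemma 4.1.** *If $F$ is stable, then for every $\mathcal P$ and every $t>0$,*
$$\Pr\big[|F(Q)-\mathbb EF(Q)|>12(\omega_n+t)\big]\le16\Pr[|W_n|>t].$$

*Proof.* See Appendix A. ∎

To apply the lemma we remove the factors $1-w_i$ from (2.1). Set
$$V(f)=\frac\alpha n\sum_ia_i+\frac\beta n\sum_{i\ne j}w_jb_{ij}.$$

**Lemma 4.2.** *For every $f$, $0\le\hat R(f)-V(f)\le\beta/n$. For every $f$ and $e\in\{\pm1\}^n$, both $V(f)$ and $\frac12\sum_ie_iG_i(f)$ are stable.*

*Proof.* The numbers $w_j/(1-w_i)-w_j$, $j\ne i$, are nonnegative and sum to $w_i$. This gives the first claim.

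For the second, let $I$ be uniform on $[n]$, and let $J$ be independent of $I$ with law $w(Q)$. Then
$$V=\mathbb E_{I,J}\big[\alpha a_I+\beta\mathbb 1_{I\ne J}b_{IJ}\big],\qquad
T(e)=\mathbb E_{I,J}\Big[e_I\big(\alpha a_I+\beta(1+e_Ie_J)\mathbb 1_{I\ne J}b_{IJ}\big)\Big].$$
Suppose $Q$ and $Q'$ agree outside $D$ and $M(Q)\ge M(Q')$. Then $w_j(Q)\le w_j(Q')$ for $j\notin D$. Hence $J$ can be coupled with $J'\sim w(Q')$ so that $J=J'\notin D$ with probability $1-w_D(Q)$.

If $I\in D$, the two integrands for $V$ differ by at most $1$. If $I\notin D$, they differ by at most $\beta$, and they agree when $J=J'\notin D$. This proves (4.3) for $V$. For $T(e)$ the bounds $1$ and $\beta$ become $2$ and $2\beta$. ∎

**Theorem 4.1.** *For every pattern distribution, every class $\mathcal F$ and every $n\ge2$,*
$$\tfrac18\mathcal B_n-6\omega_n\le\mathbb E\Delta_n\le2\mathcal B_n+16\omega_n .$$
*For every $t>0$, with probability at least $1-16\Pr[|W_n|>t]$,*
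$$\tfrac18\mathcal B_n-18\omega_n-12t\;\le\;\Delta_n\;\le\;2\mathcal B_n+28\omega_n+12t .$$

*Proof.* See Appendix B. ∎

In particular, if $\omega_n\to0$, then $\Delta_n\to0$ in probability if and only if $\mathcal B_n\to0$. The next result shows that $W_n$ is the right comparison variable for each size law, and that the constant 2 cannot be lowered.

**Theorem 4.2.** *The following hold with absolute losses.*

*(a) For every size law, there are a distribution $\mathcal P$ with that size law and a one-element class such that $\mathcal B_n\le\omega_n$, $\mathbb E\Delta_n\ge\omega_n/8$, and*
$$\Pr[\Delta_n>t/8]\ge\tfrac12\Pr[|W_n|>t]\qquad\text{for all }t>0 .$$

*(b) There is a problem with $N=1$, $\Delta_n=1$ almost surely, and $\mathcal B_n\le\frac12+\frac32n^{-1/2}$.*

*Proof.* See Appendix C. ∎

For $0<\delta<1$, let $t_n(\delta)$ be the least $t>0$ with $\Pr[|W_n|>t]\le\delta/16$, and put $r_n(\delta)=28\omega_n+12t_n(\delta)$. By Theorem 4.1, with probability at least $1-\delta$,
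$$\Delta_n\le2\mathcal B_n+r_n(\delta).$$

**Corollary 4.1.**

*(a) If $N\le B$, then*
$$r_n(\delta)\le33(1+\beta\sqrt B)\sqrt{\frac{\ln(32/\delta)}n}\qquad\text{and}\qquad r_n(\delta)\le C\sqrt{\frac{B\ln(2/\delta)}{\mathbb EM}} .$$

*(b) If $\mathbb Ee^{N/s}\le2$ for some $s>0$, then $r_n(\delta)\le Cs\sqrt{\ln(2/\delta)/n}$. Such an $s$ exists whenever $N$ has geometric tails.*

*(c) For $1<p\le2$, $r_n(\delta)\le C(\mathbb EN^p/\delta)^{1/p}\,n^{1/p-1}$.*

*(d) For fixed $\delta$, $r_n(\delta)=O(n^{-1/2})$ if and only if $\mathbb EN^2<\infty$.*

*(e) For fixed $\delta$, $r_n(\delta)\to0$ if and only if $s\mapsto\mathbb E[N\mathbb 1_{N\le s}]$ is slowly varying at infinity.*

*Proof.* See Appendix D. ∎

*Remark 1.* Part (a) improves the order of the remainder in (3.1) from $B$ to $\sqrt B$, though our numerical constants are larger. Measured against the number of observations, Corollary 5.1 of [10] has remainder $B^{3/2}/\sqrt M$, whereas ours is $\sqrt{B/\mathbb EM}$. Part (b) removes the factor $\ln(n/\delta)$ from the remainder in their Theorem 5.2.

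*Remark 2.* The condition in (e) holds whenever $\mathbb EN<\infty$. It also holds when $\Pr[N>s]\asymp1/s$, although the mean is then infinite.

### 4.1 Estimating $\mathcal B_n$

The complexity can be estimated from the training collection, with an error of the same order as the remainder.

**Theorem 4.3.** *For every $t>0$, $|\hat{\mathcal B}_n-\mathcal B_n|\le24(\omega_n+t)$ with probability at least $1-16\Pr[|W_n|>t]$. Consequently, with probability at least $1-32\Pr[|W_n|>t]$,*
$$\Delta_n\le2\hat{\mathcal B}_n+76\omega_n+60t .$$

*Proof.* Stability is preserved by absolute values, bounded suprema and averages. Hence $\hat{\mathcal B}_n/2$ is stable by Lemma 4.2. Apply Lemma 4.1, and combine the result with Theorem 4.1. ∎

## 5 Minimax Rates for Individual Pattern Discovery

The training step of the algorithm in [10] is empirical risk minimization. We show that its expected excess risk is minimax optimal for every size law.

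Call a problem *$d$-dimensional* if both classes $\{\ell_\pm(f,\cdot):f\in\mathcal F\}$ have pseudo-dimension at most $d$. For integers $1\le d\le n$, define
$$K_d(x)=\inf_{x=y+z}\big(\|y\|_1+\sqrt d\,\|z\|_2\big),\qquad\kappa_n(d)=\mathbb EK_d(u_1,\dots,u_n).$$
This is the interpolation norm that Montgomery-Smith [14] used to describe Rademacher sums. It is monotone in the absolute values of the coordinates, and $\|x\|_2\le K_d(x)\le\min\{\|x\|_1,\sqrt d\|x\|_2\}$.

**Theorem 5.1.** *Fix a size law, $\alpha$, and $1\le d\le n$.*

*(a) In every $d$-dimensional problem, $\mathcal B_n\le C\kappa_n(d)$. If $\hat f$ minimizes $\hat R$ over $\mathcal F$ to within $1/n$, then*
$$\mathbb ER(\hat f)-\inf_{\mathcal F}R\le C\kappa_n(d).$$

*(b) There is a $d$-dimensional problem with absolute losses such that, for every rule $\hat f$ with values in $\mathcal F$, some $\mathcal P$ with the given size law satisfies*
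$$\mathbb ER(\hat f)-\inf_{\mathcal F}R\ge\kappa_n(d)/512 .$$
*The rule may be randomized and may depend on the size law.*

*Proof.* See Appendix E. ∎

**Corollary 5.1.**

*(a) If $n\ge Bd$, the supremum of $\kappa_n(d)$ over size laws on $\{1,\dots,B\}$ is $(1+\beta\sqrt B)\sqrt{d/n}$, up to universal constants.*

*(b) If $\Pr[N>s]\asymp s^{-p}$ for $s\ge1$, with $1<p<2$, then $\kappa_n(d)\asymp(d/n)^{1-1/p}$, with constants depending on $\alpha$ and the size law.*

*(c) For fixed $d$, $\kappa_n(d)=O(n^{-1/2})$ if and only if $\mathbb EN^2<\infty$, and $\kappa_n(d)\to0$ if and only if $\mathbb E[N\mathbb 1_{N\le s}]$ is slowly varying.*

*Proof.* See Appendix F. ∎

## A Proof of Lemma 4.1

We condition on a double sample and compare convex functions, as in Panchenko [16]. The use of a Lipschitz envelope to obtain bounded differences is adapted from Combes [5].

**Step 1: reduction to the cube.** Let $Q'$ be an independent copy of $Q$, with sizes $N_i'$ and total size $M'$. For $e\in\{\pm1\}^n$, let $Q^e$ have $i$th entry $P_i$ if $e_i=1$ and $P_i'$ otherwise. Then $(Q^\varepsilon,Q^{-\varepsilon})$ has the law of $(Q,Q')$. Put
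$$S=M+M',\quad\tau(e)=\sum_ie_i\frac{N_i-N_i'}S,\quad\bar u_i=\frac1n+\beta\frac{N_i+N_i'}S,\quad\bar W=\sum_i\varepsilon_i\bar u_i .$$
Thus $M(Q^e)=S(1+\tau(e))/2$.

The variable $\bar W$ is a convex combination of $\sum_i\varepsilon_iu_i(Q)$ and $\sum_i\varepsilon_iu_i(Q')$, each of which has the law of $W_n$. Therefore
$$\mathbb E|\bar W|\le2\omega_n,\qquad\Pr[|\bar W|>t]\le2\Pr[|W_n|>t]. \tag{A.1}$$
By contraction we also obtain, for later use,
$$\beta\,\mathbb E\frac{|M-M'|}{M+M'}=\beta\,\mathbb E|\tau(\varepsilon)|\le\mathbb E|\bar W|\le2\omega_n. \tag{A.2}$$
In Steps 2–4 we condition on $(Q,Q')$.

**Step 2: a Lipschitz approximation.** Let $e$ and $e'$ differ exactly on $D$, and put $\rho(e,e')=2\sum_{i\in D}\bar u_i$. The total size outside $D$ is the same in $Q^e$ and $Q^{e'}$. So the maximum in (4.3) is attained at the vector $e^*\in\{e,e'\}$ with the larger value of $\tau$. Writing $x_-=\max(-x,0)$, we have
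$$w_D(Q^{e^*})=(1+\tau(e^*))\,w_D(Q^{e^*})-\tau(e^*)\,w_D(Q^{e^*})\le2\sum_{i\in D}\frac{N_i+N_i'}S+\tau(e)_- .$$
Hence $|F(Q^e)-F(Q^{e'})|\le\rho(e,e')+\beta\tau(e)_-$.

The function $\tilde F(e)=\min_{e'}\{F(Q^{e'})+\rho(e,e')\}$ is 1-Lipschitz for $\rho$. By the preceding inequality,
$$0\le F(Q^e)-\tilde F(e)\le\beta\tau(e)_- .$$
Put $H(e)=\tilde F(e)-\tilde F(-e)$. Since $\tau(-e)=-\tau(e)$,
$$Y:=|F(Q^\varepsilon)-F(Q^{-\varepsilon})|\le|H(\varepsilon)|+\beta|\tau(\varepsilon)| .$$

**Step 3: convex comparison.** The function $H$ is odd, so $H(\varepsilon)$ has mean zero. Flipping $e_i$ changes $H$ by at most $4\bar u_i$. Its Doob decomposition is therefore $H(\varepsilon)=\sum_i\varepsilon_ih_i$, where $h_i$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$ and $|h_i|\le2\bar u_i$.

For convex $\Psi$ and $|h|\le c$ we have $\mathbb E\Psi(x+\varepsilon_1h)\le\mathbb E\Psi(x+\varepsilon_1c)$, and the right side is convex in $x$. Backward induction gives $\mathbb E_\varepsilon\Psi(H)\le\mathbb E_\varepsilon\Psi(2\bar W)$. Contraction gives $\mathbb E_\varepsilon\Psi(\beta\tau)\le\mathbb E_\varepsilon\Psi(\bar W)$. Since $Y/3\le\frac23|H/2|+\frac13|\beta\tau|$, it follows that
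$$\mathbb E_\varepsilon\Phi(Y/3)\le\mathbb E_\varepsilon\Phi(|\bar W|)\quad\text{for all nondecreasing convex }\Phi. \tag{A.3}$$

**Step 4: tail comparison.** Let $q=\Pr_\varepsilon[|\bar W|>t]$. We claim that $\Pr_\varepsilon[Y>12t]\le4q$. This is trivial if $q\ge1/4$, so assume $q<1/4$. Then every $\bar u_i\le t$, because $|\bar W|\ge\bar u_i$ with probability at least $1/2$.

We use the stopping argument of Kahane and Hoffmann-Jørgensen (see [12]). By Lévy's inequality, the partial sums of $\bar W$ leave $[-t,t]$ with probability at most $2q$. At the first exit, the partial sum has absolute value at most $2t$. The sum of the remaining terms has conditional mean absolute value at most $\mathbb E_\varepsilon|\bar W|$. Thus
$$\mathbb E_\varepsilon(|\bar W|-2t)_+\le2q\,\mathbb E_\varepsilon|\bar W| .$$
This implies $\mathbb E_\varepsilon|\bar W|\le2t+\frac12\mathbb E_\varepsilon|\bar W|$, so $\mathbb E_\varepsilon|\bar W|\le4t$. By (A.3),
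$$\Pr\nolimits_\varepsilon[Y>12t]\le\frac{\mathbb E_\varepsilon(Y/3-2t)_+}{2t}\le\frac{8qt}{2t}=4q .$$

**Step 5: centering.** Averaging over $(Q,Q')$ and using (A.1) gives
$$\Pr[|F(Q)-F(Q')|>12t]\le8\Pr[|W_n|>t].$$
By Jensen's inequality, (A.3) and (A.1), $\mathbb E|F(Q')-\mathbb EF|\le\mathbb EY\le6\omega_n$. So $|F(Q')-\mathbb EF|\le12\omega_n$ with probability at least $1/2$. By independence,
$$\tfrac12\Pr[|F(Q)-\mathbb EF|>12(\omega_n+t)]\le\Pr[|F(Q)-F(Q')|>12t],$$
which proves the lemma. ∎

## B Proof of Theorem 4.1

Let $\bar V=\mathbb EV$ and $Z=\|V-\bar V\|$. By Lemma 4.2 and (4.2), $Z$ is stable and $|\Delta_n-Z|\le\beta/n\le\omega_n/2$. In view of Lemma 4.1, all four bounds in the theorem follow from
$$\mathbb EZ\le2\mathcal B_n+15\omega_n,\qquad\mathcal B_n\le8\,\mathbb EZ+44\omega_n. \tag{B.1}$$

**Step 1: a common denominator.** Draw $2n$ i.i.d. patterns and put $\pi_j=N_j/\sum_{i\le2n}N_i$. For $z\in\mathbb R^{2n}$, define the $f$-indexed multilinear polynomial
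$$\Pi(z)=\frac\alpha n\sum_iz_ia_i+\frac{2\beta}n\sum_{i\ne j}z_iz_j\pi_jb_{ij}.$$
Its derivative in direction $e$ is
$$\Pi'(z;e)=\frac\alpha n\sum_ie_ia_i+\frac{2\beta}n\sum_{i\ne j}(e_iz_j+z_ie_j)\pi_jb_{ij}.$$
Because $\Pi$ is quadratic,
$$\Pi(z+se)-\Pi(z-se)=2s\,\Pi'(z;e). \tag{B.2}$$

For $A\subset[2n]$ with $|A|=n$, let $w^A$, $V_A$ and $T_A$ be computed from the patterns in $A$. Put $\tau_A=2\sum_{j\in A}\pi_j-1$, so that $2\pi_j=(1+\tau_A)w_j^A$ for $j\in A$. Comparing coefficients gives
$$\|\Pi(\mathbb 1_A)-V_A\|\le\beta|\tau_A|,\qquad\|\Pi'(\mathbb 1_A;\varepsilon\mathbb 1_A)-T_A(\varepsilon)\|\le2\beta|\tau_A| ,$$
where $\varepsilon\mathbb 1_A$ is the coordinatewise product. By (A.2),
$$\mathbb E\|\Pi(\mathbb 1_A)-V_A\|\le2\omega_n,\qquad\Big|\,\mathbb E\|\Pi'(\mathbb 1_A;\varepsilon\mathbb 1_A)\|-\mathcal B_n\Big|\le4\omega_n. \tag{B.3}$$

**Step 2: the upper bound.** We compare balanced and independent signs, as is done for sample means in [2, 18]. Given $\varepsilon\in\{\pm1\}^{2n}$, flip $|\sum_i\varepsilon_i|/2$ uniformly chosen signs of the majority type. The resulting vector $\sigma$ has $\sum_i\sigma_i=0$. By exchangeability,
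$$\mathbb E|\sigma_i-\varepsilon_i|=\frac{\mathbb E|\sum_j\varepsilon_j|}{2n}\le\frac1{\sqrt{2n}} .$$

Let $A=\{i:\sigma_i=1\}$ and $z^\circ=(\frac12,\dots,\frac12)$. Given $\sigma$, the statistics $V_A$ and $V_{A^c}$ are independent copies of $V$. By Jensen's inequality, (B.2) and (B.3),
$$\mathbb EZ\le\mathbb E\|V_A-V_{A^c}\|\le\mathbb E\|\Pi'(z^\circ;\sigma)\|+4\omega_n .$$
For every $f$ we have $0\le\partial_i\Pi(z^\circ)\le1/n+2\beta\pi_i$, and these bounds sum to $2(1+\beta)$. Replacing $\sigma$ by $\varepsilon$ thus costs at most $2(1+\beta)/\sqrt{2n}\le2\omega_n$. Hence
$$\mathbb EZ\le\mathbb E\|\Pi'(z^\circ;\varepsilon)\|+6\omega_n. \tag{B.4}$$

Now let $A$ be a new uniformly random $n$-subset of $[2n]$, independent of everything else. Then $\Pr[i\in A]=\frac12$, and $\Pr[i,j\in A]=\frac14(1-\frac1{2n-1})$ for $i\ne j$. Therefore
$$\Pi'(z^\circ;\varepsilon)-2\,\mathbb E_A\Pi'(\mathbb 1_A;\varepsilon\mathbb 1_A)=\frac{\beta}{n(2n-1)}\sum_{i\ne j}(\varepsilon_i+\varepsilon_j)\pi_jb_{ij}.$$
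Since $\sum_{i\ne j}\pi_j=2n-1$, the right side has absolute value at most $2\beta/n\le\omega_n$. Jensen's inequality and (B.3) give
$$\mathbb E\|\Pi'(z^\circ;\varepsilon)\|\le2(\mathcal B_n+4\omega_n)+\omega_n .$$
With (B.4), this is the first inequality in (B.1).

**Step 3: the lower bound.** We first control $\Pi$ inside the cube. On $[0,1]^{2n}$,
$$0\le\partial_i\Pi\le\frac{\alpha+2\beta}n+4\beta\pi_i .$$
Since $\mathbb E\pi_i=1/(2n)$, the right side has mean $(1+3\beta)/n\le2(1+\beta)/n$. Any fixed $A\subseteq[2n]$ differs from some $n$-subset in $\big||A|-n\big|$ elements. So (B.3) gives
$$\mathbb E\|\Pi(\mathbb 1_A)-\bar V\|\le\mathbb EZ+2\omega_n+\frac{2(1+\beta)}n\big||A|-n\big| .$$

Fix $z\in[0,1]^{2n}$, and include each $i$ in $A$ independently with probability $z_i$. Multilinearity gives $\mathbb E_A\Pi(\mathbb 1_A)=\Pi(z)$, and $\operatorname{Var}|A|\le n/2$. By Jensen's inequality and (4.2),
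$$\mathbb E\|\Pi(z)-\bar V\|\le\mathbb EZ+4\omega_n+\frac{2(1+\beta)}n\Big|\sum_iz_i-n\Big|. \tag{B.5}$$

We now recover the derivative at a vertex by extrapolation. Let $I=[n]$, $e=\varepsilon\mathbb 1_I$ and $z^\theta=\theta\mathbb 1_I+(1-\theta)\mathbb 1_{I^c}$. For $\theta\in\{\frac14,\frac34\}$, the points $z^\theta\pm e/4$ lie in the cube. Their coordinate sums differ from $n$ by an amount whose mean absolute value is at most $\sqrt n/4$. Applying (B.5) conditionally on $\varepsilon$, and then (4.2), gives
$$\mathbb E\|\Pi(z^\theta\pm e/4)-\bar V\|\le\mathbb EZ+5\omega_n .$$
By (B.2), $\mathbb E\|\Pi'(z^\theta;e)\|\le4(\mathbb EZ+5\omega_n)$.

The map $z\mapsto\Pi'(z;e)$ is affine, and $\mathbb 1_I=\frac32z^{3/4}-\frac12z^{1/4}$. Hence
$$\mathbb E\|\Pi'(\mathbb 1_I;e)\|\le8(\mathbb EZ+5\omega_n).$$
By (B.3), the second inequality in (B.1) follows. ∎

## C Proof of Theorem 4.2

We use one construction here and in Appendix E. Each pattern has the form $P=\{\zeta\}\times\{1,\dots,N\}$. The *tag* $\zeta$ consists of an independent uniform variable $\xi\in[0,1]$ together with a mark from a finite set. Independent patterns are thus almost surely disjoint.

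For a function $g$ from tags to $[0,1]$, define
$$f_g(U)=\begin{cases}1-g(\zeta)&\text{if }U\text{ contains only the tag }\zeta,\\ \frac12\big(g(\zeta)+g(\zeta')\big)&\text{if }U\text{ contains exactly two tags }\zeta,\zeta',\\ 0&\text{otherwise.}\end{cases}$$
Write $g_i=g(\zeta_i)$. With absolute losses, $a_i=g_i$ and $b_{ij}=(g_i+g_j)/2$. By (2.1),
$$\hat R(f_g)=\sum_jv_jg_j,\qquad v_j=\frac{\alpha+\beta/2}n+\frac{\beta w_j}{2n}\sum_{i\ne j}\frac1{1-w_i}\ \ge\ \frac{u_j}4. \tag{C.1}$$
The $v_j$ depend only on the sizes, and they sum to one.

(a) Let the mark be a uniform sign $y$ independent of $N$, and take $g=(1+y)/2$. Then $\hat R-R=\frac12\sum_jv_jy_j$. Both lower bounds follow from $u_j\le4v_j$ by contraction, conditionally on the sizes. Since $0\le G_i\le u_i$, contraction also gives $\mathcal B_n\le\omega_n$.

(b) Let $N=1$, and let $g=g(\xi)$ range over the class $\mathcal G$ of Section 3. Then $v_j=1/n$, and $\Delta_n=1$ as in Theorem 3.1. With bars denoting averages over $i$,
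$$T(\varepsilon)=\Big(1-\frac{2\beta}n\Big)\frac1n\sum_i\varepsilon_ig_i+\beta\,\bar g\,\bar\varepsilon .$$
Hence $\|T(\varepsilon)\|\le\frac12(1+|\bar\varepsilon|)+|\bar\varepsilon|$. Finally, $\mathbb E|\bar\varepsilon|\le n^{-1/2}$. ∎

## D Proof of Corollary 4.1

(a) We have $\|w\|_2^2\le B/M\le B/n$, so $\|u\|_2\le c:=(1+\beta\sqrt B)/\sqrt n$. Thus $\omega_n\le c$, and Hoeffding's inequality gives $t_n(\delta)\le c\sqrt{2\ln(32/\delta)}$. This proves the first bound.

Since $M\le nB$, we also have $\|u\|_2\le2\sqrt{B/M}$. Use $e^{-x}\le1-x/2$ on $[0,1]$ and the independence of the $N_i$. For $t\le2$ this gives
$$\Pr[|W_n|>t]\le2\,\mathbb Ee^{-Mt^2/(8B)}\le2e^{-t^2\mathbb EM/(16B)} .$$
For $t>2$ the probability is zero. Integrating this tail bound controls $\omega_n$, and inverting it controls $t_n(\delta)$.

(b) Since $M\ge n$,
$$|W_n|\le\Big|\frac1n\sum_i\varepsilon_i\Big|+\min\Big\{1,\Big|\frac1n\sum_i\varepsilon_iN_i\Big|\Big\}. \tag{D.1}$$
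By Bernstein's inequality, $|n^{-1}\sum_i\varepsilon_iN_i|\le Cs(\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$. Also $s>1$, because $N\ge1$. Treating $x\le n$ and $x>n$ separately, we get $\Pr[|W_n|>Cs\sqrt{x/n}]\le4e^{-x}$ for all $x>0$. Integrate and invert as in (a).

(c) We have $\mathbb E|\sum_i\varepsilon_iN_i|^p\le\mathbb E(\sum_iN_i^2)^{p/2}\le n\,\mathbb EN^p$. By (D.1),
$$(\mathbb E|W_n|^p)^{1/p}\le2(\mathbb EN^p)^{1/p}n^{1/p-1}.$$
Now apply Markov's inequality.

For the last two parts, Markov's inequality gives $\omega_n\le r_n(\delta)\le220\,\omega_n/\delta$. Moreover $\beta\|w\|_2\le\|u\|_2\le2\|w\|_2$. By Khintchine's inequality, it is enough to study $\mathbb E\|w\|_2$.

(d) If $\mathbb EN^2<\infty$, use (c). Otherwise, $m_n:=n^{-1}\sum_iN_i^2\to\infty$ almost surely. For every $s>0$, the Cauchy–Schwarz inequality gives
$$\frac1{\sqrt n\|w\|_2}=\frac{M/n}{\sqrt{m_n}}\le\frac s{\sqrt{m_n}}+\Big(\frac{\#\{i:N_i>s\}}n\Big)^{1/2}.$$
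Let $n\to\infty$ and then $s\to\infty$. We find that $\sqrt n\|w\|_2\to\infty$ almost surely, and Fatou's lemma gives $\sqrt n\,\mathbb E\|w\|_2\to\infty$.

(e) We have $\max_iw_i\le\|w\|_2\le(\max_iw_i)^{1/2}\le1$. So $\mathbb E\|w\|_2\to0$ if and only if $\max_iN_i/M\to0$ in probability. O'Brien's theorem [15] states that, for i.i.d. positive variables, the latter holds if and only if $\mathbb E[N\mathbb 1_{N\le s}]$ is slowly varying. ∎

## E Proof of Theorem 5.1

**Upper bound.** A $[0,1]$-valued class of pseudo-dimension at most $d$ has $L_2(\mu)$ covering numbers at most $(C/\epsilon)^{Cd}$, for every probability measure $\mu$ and $0<\epsilon\le1$ [9]. Fix sets $U_1,\dots,U_n$ and coefficients $c_1,\dots,c_n$, and let $\mu$ give $U_i$ mass proportional to $c_i^2$. Dudley's entropy bound [8] yields
$$\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_ic_i\ell_\pm(f,U_i)\Big\|\le C\sqrt d\,\|c\|_2 .$$
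The left side is also at most $\|c\|_1$ and is subadditive in $c$. It is therefore at most $CK_d(c)$.

Given $Q$, (4.1) can be written as
$$G_i(f)=\frac\alpha n\,\mathbb E\ell_+(f,U_i)+c_i\,\mathbb E\ell_-(f,U_i'),\qquad c_i=\frac\beta n\sum_{j\ne i}(w_i+w_j),$$
where $U_i$ and $U_i'$ are random sets whose laws do not depend on $f$. Both $\alpha/n$ and $c_i$ are at most $u_i$. Moving these expectations outside the supremum gives $\hat{\mathcal B}_n\le CK_d(u)$.

The excess risk of $\hat f$ is at most $2\Delta_n+1/n$. Both $\omega_n$ and $1/n$ are at most $\mathbb E\|u\|_2\le\kappa_n(d)$. Part (a) now follows from Theorem 4.1.

**Lower bound, Step 1: a testing argument.** For $s>0$ let
$$\phi(s)=\frac1n+\beta\,\mathbb E\frac s{s+N_2+\dots+N_n},$$
so that $\mathbb E[u_i\mid N_i]=\phi(N_i)$. Call $\psi:\mathbb N\to[0,1]$ *admissible* if $n\,\mathbb E\psi(N)^2\le d$, and put
$$\Lambda(\psi)=n\,\mathbb E[\phi(N)\psi(N)].$$
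We use Assouad's method [1] to show that every rule has worst-case excess risk at least $\Lambda(\psi)/64$, for every admissible $\psi$.

In the construction of Appendix C, take marks $(k,y)\in[d]\times\{\pm1\}$. For $\theta\in\{\pm1\}^d$ let $g_\theta=\mathbb 1\{y\ne\theta_k\}$, and let $\mathcal F=\{f_{g_\theta}\}$. This class has $2^d$ members, so the problem is $d$-dimensional.

For $\eta\in\{\pm1\}^d$, define $\mathcal P_\eta$ as follows. The size $N$ has the given law, $k$ is uniform and independent of $N$, and $\mathbb E[y\mid N,k]=\eta_k\psi(N)/4$. Let $\mathrm{Ham}$ denote Hamming distance. By (C.1), under $\mathcal P_\eta$,
$$R(f_{g_\theta})-R(f_{g_\eta})=\frac{\mathrm{Ham}(\theta,\eta)}{4d}\,\mathbb E\sum_jv_j\psi(N_j)\ge\frac{\mathrm{Ham}(\theta,\eta)}{16d}\,\Lambda(\psi).$$

The Kullback–Leibler divergence between signs with means $\gamma$ and $-\gamma$ is $\gamma\ln\frac{1+\gamma}{1-\gamma}$, which is at most $4\gamma^2$ for $0\le\gamma\le\frac12$. If $\eta$ and $\eta'$ differ in one coordinate, then
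$$\mathrm{KL}\big(\mathcal P_\eta^{\otimes n},\mathcal P_{\eta'}^{\otimes n}\big)\le\frac{n\,\mathbb E\psi(N)^2}{4d}\le\frac14 .$$
By Pinsker's inequality, the total variation distance is less than $1/2$. Under a uniform prior on $\eta$, any rule therefore gets each coordinate wrong with probability at least $1/4$. For some $\eta$ its expected Hamming error is at least $d/4$, so its expected excess risk is at least $\Lambda(\psi)/64$.

**Step 2: the choice of $\psi$.** Since $\phi\ge1/n$ and $d\le n$, continuity gives a $c>0$ such that $\psi=\min\{1,\phi/c\}$ satisfies $n\,\mathbb E\psi(N)^2=d$. Let $\varphi=(\phi(N_1),\dots,\phi(N_n))$. Splitting its coordinates at $c$ gives
$$\mathbb EK_d(\varphi)\le n\,\mathbb E[\phi\mathbb 1_{\phi>c}]+\big(dn\,\mathbb E[\phi^2\mathbb 1_{\phi\le c}]\big)^{1/2}\le\Lambda(\psi)+cd\le2\Lambda(\psi). \tag{E.1}$$
The last step uses $cd=n\,\mathbb E[c\psi^2]$ and $c\psi\le\phi$.

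**Step 3: comparing $u$ with $\varphi$.** Let $Q'$ be an independent copy of $Q$, and put
$$\tau=\frac{M-M'}{M+M'},\qquad\lambda=\mathbb E\Big[\frac M{M+M'}\,\Big|\,Q\Big]=\frac{1+\mathbb E[\tau\mid Q]}2 .$$
Since $N_i+N_2'+\dots+N_n'\le M+M'$, we have $\phi(N_i)\ge1/n+\beta\lambda w_i$. It follows that
$$u_i\le2\phi(N_i)+\beta w_i\,\big|\mathbb E[\tau\mid Q]\big| ,$$
and therefore $\kappa_n(d)\le2\,\mathbb EK_d(\varphi)+\beta\,\mathbb E|\tau|$.

To bound the last term, exchange $P_i$ and $P_i'$ at random, as in Appendix A. This gives
$$\beta\,\mathbb E|\tau|\le2\,\mathbb E\Big|\sum_i\varepsilon_i\frac{\beta N_i}{M+M'}\Big|=2\,\mathbb E\Big|\sum_i\varepsilon_i\beta\lambda w_i\Big|\le2\,\mathbb E\|\varphi\|_2\le2\,\mathbb EK_d(\varphi).$$
With (E.1), we obtain $\kappa_n(d)\le4\,\mathbb EK_d(\varphi)\le8\Lambda(\psi)$. Step 1 now proves (b). ∎

## F Proof of Corollary 5.1

Apply Step 1 of Appendix E to empirical risk minimization and use Theorem 5.1(a). This gives $\Lambda(\psi)\le C\kappa_n(d)$ for every admissible $\psi$. Also, by Jensen's inequality, $\phi(s)\ge1/n+\beta s/(s+n\,\mathbb EN)$.

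(a) The upper bound follows from $K_d(u)\le\sqrt d\|u\|_2\le(1+\beta\sqrt B)\sqrt{d/n}$.

For the lower bound, let $N=B$ with probability $1/B$ and $N=1$ otherwise. Then $\mathbb EN\le2$, so $\phi(B)\ge\beta B/(3n)$. The admissible function $\psi=\sqrt{Bd/n}\,\mathbb 1_{N=B}$ has $\Lambda(\psi)\ge\frac\beta3\sqrt{Bd/n}$. The admissible constant $\psi=\sqrt{d/n}$ has $\Lambda(\psi)\ge\sqrt{d/n}$. Take the larger of the two.

(b) Put $s=(n/d)^{1/p}\in[1,n]$. Since $u_i\le2N_i/n$, splitting at $N_i=s$ gives
$$\kappa_n(d)\le2\,\mathbb E[N\mathbb 1_{N>s}]+2\Big(\frac dn\,\mathbb E[N^2\mathbb 1_{N\le s}]\Big)^{1/2}=O(s^{1-p}).$$
Conversely, $\psi=c\,\mathbb 1_{N>s}$ is admissible for a small $c>0$ depending on the size law. Since $\phi$ is increasing,
$$\Lambda(\psi)\ge cn\,\phi(s)\Pr[N>s]\gtrsim s^{1-p}=(d/n)^{1-1/p}.$$

(c) We have $\beta\,\mathbb E\|w\|_2\le\kappa_n(d)\le2\sqrt d\,\mathbb E\|w\|_2$. The claims follow from parts (d) and (e) of Appendix D. ∎
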